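# Almost Optimal Deterministic Sampling of Fourier-Sparse Functions over Abelian Groups, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We deterministically construct one set of $(rm)^{1+o(1)}$ points of $\mathbb Z^r$ from which every function with at most $m$ nonzero Fourier coefficients, over every finite Abelian group with $r$ generators, can be recovered. The set does not depend on the group, and $\Omega(rm)$ points are necessary. Recovery is deterministic and takes $O(r^{O(1)}m^{1.7})$ exact operations.

When a Boolean function has its Fourier support in an unknown subgroup of order at most $m$, we recover it adaptively in $m^{1+o(1)}(\log|G|)^{O(1)}$ bit operations. The bound of Sitharam and Straney, for $G=\mathbb Z_p^r$ only, contains the term $r^{\log_p m+1}m^2$. With $m^{1+\epsilon}$ in place of $m^{1+o(1)}$, this second result extends to all finite groups.

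**Keywords:** Abelian groups, Boolean functions, computational learning theory, derandomization, exponential sums, sparse Fourier transform.

## 1 Introduction

Suppose that a function on a finite Abelian group $G$ is a combination of at most $m$ unknown characters. We want a sample set of size close to $m$ that serves all such functions. Both the construction of the set and the recovery of the function should be deterministic and efficient.

Sitharam and Straney [27, Theorem 17] treat Boolean functions on $\mathbb Z_p^r$ whose Fourier support spans an unknown subspace $Q$ of known size $m$. They recover the function, and find a minimal sample set for all functions with Fourier support in $Q$, in time $\max\{O(r^4m^2),O(r^{\log_p m+1}m^2)\}$.

Other approaches restrict the group, use randomness, or need many more than $m$ samples.

- On $\mathbb Z_2^r$, Kushilevitz and Mansour [19] give a deterministic polynomial-time algorithm. Cheraghchi and Indyk [7] achieve $m^{1+\alpha}r^{O(1/\alpha)}$ samples and time, and tolerate noise.
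- On $\mathbb Z_p^r$, Morotti's explicit sets [21] have size quadratic in $m$. On $\mathbb Z_{2^a}^r$, the deterministic adaptive algorithm of Bringmann et al. [4] has almost quadratic bounds on samples and time.
- Product constructions [12], [25], [11] work for all groups. The set of [11] has size $O(m\log^{r-1}m)$, which is nearly linear only for small $r$.
- A random set of $O(m\log m\log|G|)$ points works with high probability [5]. Cheraghchi and Lyu [8] give a randomized nonadaptive algorithm for $\mathbb Z_{b^a}^r$ with $b$ fixed.
- For spectra in a subspace, a sample set must be an affine blocking set. The explicit blocking sets of [15] and [9] are nearly optimal when the field is large compared with the codimension, and there they can be smaller than our sets.

We prove two main results.

The first is Theorem 14 in Subsection 3.2. It constructs a set $S\subset\mathbb Z^r$ with
$$|S|\le rm\,(\log 2rm)^{O(\sqrt{\log m})}=(rm)^{1+o(1)}$$
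and recovers every $m$-sparse complex function from its values on $S$ in $O(r^{O(1)}m^{1.7})$ operations. The Fourier support is arbitrary, and the same set serves all Abelian groups with $r$ generators. The size is optimal up to the factor $(rm)^{o(1)}$. This result uses exact arithmetic and makes no claim about noise. On the cube, the algorithm of [7] has a better dependence on $m$ in its running time.

The second is Theorem 17 in Subsection 3.3. It solves the unknown-subgroup problem of [27] on every finite Abelian group in $m^{1+o(1)}(\log|G|)^{O(1)}$ bit operations, given only an upper bound $m$ on $|Q|$. The exponent of $m$ is optimal. The hypothesis says that the function factors through an unknown quotient of order at most $m$. In this form we solve the problem for every finite group, with exponent $1+\epsilon$.

The method is to cut the spectrum into about $\sqrt{\log m}$ layers, enumerate the possible cuts, and sample every layer using *the same* short seed. Splitting of this kind goes back to Naor, Schulman and Srinivasan [22], and the passage to a smallest fibre is the idea behind the product constructions above. The main new ingredient is Theorem 9, a sample set for one layer that has a short seed and does not depend on the orders of the characters. Other borrowed ideas are credited where they occur.

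**Organization.** Section 2 collects the pseudorandom and coding tools. Section 3 constructs the sample sets and the recovery algorithms. Section 4 gives applications, the lower bound, and open problems.

## 2 Preliminaries and basic algorithms

Logarithms are to base 2. Lists may contain repetitions, and averages over lists are uniform.

For $z\in(\mathbb C^\times)^d$ and $x\in\mathbb Z^d$ put $z^x=\prod_i z_i^{x_i}$. A function $g:\mathbb Z^d\to\mathbb C$ is *$n$-sparse* if
$$g(x)=\sum_{z\in Z}c_z z^x,\qquad |Z|\le n,\quad c_z\ne0.$$
Distinct characters are linearly independent, so the set $Z=\operatorname{spec}g$ of *frequencies* is determined by $g$. A function on $\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_r}$ with at most $m$ nonzero Fourier coefficients lifts to an $m$-sparse function on $\mathbb Z^r$.

If the integer matrix $M$ has rows $v_1,\dots,v_s$, put $z^M=(z^{v_1},\dots,z^{v_s})$. Then
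$$g(M^{T}x)=\sum_z c_z\,(z^M)^x. \tag{1}$$

In Subsection 3.2 we count exact operations: complex arithmetic and comparisons of real and imaginary parts. As is usual for Prony's method, root finding is a primitive, charged $n\log^{O(1)}(2n)$ operations in degree $n$. On a group of exponent $N$ the required roots are $N$th roots of unity, so they can be obtained by rounding the approximations of [23]. The construction of the sample sets, and the algorithm of Subsection 3.3, use only bit operations.

**Fact 1** (Prony's method with fast polynomial arithmetic; see [2], [14]). *An $a$-sparse function on $\mathbb Z$ can be recovered from its values at $0,\dots,2a-1$ in $a\log^{O(1)}(2a)$ operations.*

### 2.1 Selecting Spanning Sets with Few Seeds

The first lemma is the derandomized squaring of Rozenman and Vadhan [24], stated for operators.

**Lemma 2.** *Let $Y$ be a finite set and $0<\gamma,\epsilon\le1/2$. In time polynomial in $|Y|/(\gamma\epsilon)$ one can list $|Y|^2(\gamma\epsilon)^{-O(1)}$ words over $Y$, of a common length $t\le\gamma^{-O(1)}\log(1/\epsilon)$, with the following property. If $A_y$ $(y\in Y)$ are contractions of a finite-dimensional Hilbert space and $\|\mathbb E_yA_y\|\le1-\gamma$, then the average of $A_{y_1}\cdots A_{y_t}$ over the list has norm at most $\epsilon$.*

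*Proof.* Even powers of the Margulis–Gabber–Galil graphs [16] give, on any square number of vertices, explicit regular graphs of square degree $\lambda^{-O(1)}$ whose nontrivial normalized eigenvalues have modulus at most $\lambda$. The normalized adjacency matrix is $(1-\lambda)J+\lambda C$, where $J$ is the averaging matrix and $\|C\|\le1$.

Start with each letter listed $|Y|$ times. In one step, place such a graph on the current list and concatenate the two words on each directed edge. The length of the list remains a square, and a norm bound $\beta$ becomes $(1-\lambda)\beta^2+\lambda$.

While $\beta>1/4$, use $\lambda=1/100$. This multiplies $1-\beta$ by at least $1.2$, so it takes $O(\log(1/\gamma))$ steps. Afterwards use $\lambda=\beta^2$ and the new bound $2\beta^2$. This squares $2\beta$, so it takes $\log\log(1/\epsilon)+O(1)$ steps, whose degrees have product $\epsilon^{-O(1)}$. □

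The next proof uses the rescaling of Barthe [1] and Forster [13]. The rescaling occurs only in the analysis.

**Lemma 3.** *Let $D$ be a finite index set and $A\ge2$ an integer. In time $(|D|A)^{O(1)}$ one can construct a set of seeds $y$, and subsets $D_y(a)\subseteq D$ of size $O(a\log A)$ for $1\le a\le A$, with the following property.*

*Let $(u_x)_{x\in D}$ be vectors in a complex space of dimension at most $a$. Suppose that a random basis of the space can be drawn from them so that each index is used with probability at most $2a/|D|$. Then the vectors indexed by $D_y(a)$ span the space for all but a $1/(2A)$ fraction of the seeds.*

*Proof.* Repeat every index $10A$ times, and add zero vectors until the number of indices is the next power of two, $q$. There is then a random basis that uses each index $x$ with probability $p_x\le4a/q$. For $t\in\mathbb R^q$ put
$$M(t)=\sum_x e^{t_x}u_xu_x^*,\qquad \Phi(t)=\ln\det M(t)-\sum_xp_xt_x .$$
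By Cauchy–Binet, $\ln\det M(t)\ge\sum_{x\in B}t_x+\ln|\det(u_x)_{x\in B}|^2$ for every basis $B$. Averaging over the random basis shows that $\Phi$ is bounded below. Hence its gradient is arbitrarily small somewhere: minimize $\Phi(t)+\eta\|t\|^2$ and let $\eta\to0$.

We have $\partial_x\Phi=e^{t_x}u_x^*M(t)^{-1}u_x-p_x$. Replacing $u_x$ by $e^{t_x/2}M(t)^{-1/2}u_x$ does not change which subsets span. So we may assume
$$\sum_xu_xu_x^*=I,\qquad \|u_x\|^2\le5a/q .$$

Identify the indices with $\mathbb F_q$, put $n=10a$, and fix distinct $\xi_1,\dots,\xi_n\in\mathbb F_q$. Each $\sigma=(\alpha,\beta)\in\mathbb F_q^2$ gives a *batch* of indices $x_i=\alpha+\beta\xi_i$. For random $\sigma$ these are uniform and pairwise independent. Thus $T_\sigma=(q/n)\sum_iu_{x_i}u_{x_i}^*$ has mean $I$, and
$$\mathbb E(I-T_\sigma)^2\preceq\frac qn\sum_x\|u_x\|^2u_xu_x^*\preceq\frac12I .$$
Let $\Pi_\sigma$ project onto the orthogonal complement of the batch. Then $\Pi_\sigma=(I-T_\sigma)\Pi_\sigma(I-T_\sigma)\preceq(I-T_\sigma)^2$, so $\mathbb E\Pi_\sigma\preceq I/2$.

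The maps $\mathcal A_\sigma(X)=\Pi_\sigma X\Pi_\sigma$ are orthogonal projections for the Frobenius inner product. Since $\langle X,\mathcal A_\sigma X\rangle\le\operatorname{tr}(X^*\Pi_\sigma X)$, their mean has norm at most $1/2$.

The seeds are the words over $\mathbb F_q^2$ given by Lemma 2 with $\gamma=1/2$ and $\epsilon=1/(2A^2)$. Let $D_y(a)$ consist of the original indices that occur in the $O(\log A)$ batches of the word $y$. If these batches do not span, all their projections fix a common unit vector. The probability of this is at most
$$\mathbb E\|\Pi_{\sigma_1}\cdots\Pi_{\sigma_t}\|_F^2=\langle I,\mathbb E\,\mathcal A_{\sigma_1}\cdots\mathcal A_{\sigma_t}I\rangle\le a\epsilon\le\frac1{2A}.\qquad\square$$

### 2.2 Hashing Frequencies by Integer Matrices

The first half of the next proof adapts the expander argument of Kalev and Ta-Shma [18], with shifts in place of derivatives. The second half makes one family of matrices work for all groups.

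**Lemma 4.** *Let $r\ge1$, $n,\ell\ge2$ and $s=\lfloor\log n\rfloor+2$. In time polynomial in $r\ell s$ one can construct integer matrices $M_0,\dots,M_{\ell-1}$, with $r$ columns and $O(s\log r\ell)$ rows, such that every $Z\subset(\mathbb C^\times)^r$ with $|Z|\le n$ satisfies*
$$\mathbb E_y\,\bigl|\{z^{M_y}:z\in Z\}\bigr|\ge(1-4s^2r/\ell)\,|Z| .$$

*Proof.* **Vectors over a prime field.** Regard $\mathbb F_p^r$ as the polynomials of degree less than $r$.

- If $p\ge r\ell$, put $\sigma(X)=X+1$ and $\alpha_i=i$.
- Otherwise take the smallest extension of $\mathbb F_p$ with more than $r\ell$ elements and a primitive element $\theta$. Put $\sigma(X)=\theta X$ and $\alpha_i=\theta^i$.

In both cases $\sigma(\alpha_i)=\alpha_{i+1}$, and $\alpha_0,\dots,\alpha_{r\ell-1}$ are distinct. Define $\phi_y(f)=(f(\alpha_{ry}),\dots,f(\alpha_{ry+s-1}))$. We claim that, for $Z\subseteq\mathbb F_p^r$ with $|Z|\le n$,
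$$\mathbb E_y|\phi_y(Z)|\ge(1-\epsilon_0)|Z|,\qquad \epsilon_0=2sr/\ell. \tag{2}$$

For a polynomial $F(X,Y_0,\dots,Y_{s-1})$ let $F[f]$ be the result of substituting $Y_j=f(\sigma^j(X))$. Consider those $F$ that are multilinear in the $Y_j$ and have degree less than $sr$ in $X$. They have $2^ssr>2srn$ coefficients, and $\deg F[f]<2sr$. So some nonzero $F_0$ of this kind has $F_0[f]=0$ for all $f\in Z$.

If $F_i$ involves a $Y$-variable, let $Y_j$ be the last one that occurs and write
$$F_i=F_{i+1}Y_j+R_i,$$
where $F_{i+1}$ and $R_i$ involve only $X,Y_0,\dots,Y_{j-1}$. The sequence ends in a nonzero polynomial in $X$. For $f\in Z$ let $i(f)$ be the least $i$ with $F_{i+1}[f]\neq0$. Call $y$ *good for $f$* if $F_{i(f)+1}[f]$ has no root among $\alpha_{ry},\dots,\alpha_{ry+r-1}$. At most $2sr$ values of $y$ are not good for $f$.

Suppose that $y$ is good for $f$ and $g$, that $\phi_y(f)=\phi_y(g)$, and that $i=i(f)\le i(g)$. Then $F_i[f]=F_i[g]=0$. Evaluate these two identities at $\alpha_{ry+t}$ for $t=0,\dots,r-1$ in turn. At each step $f$ and $g$ already agree on $\alpha_{ry+t},\dots,\alpha_{ry+t+j-1}$, and the coefficient of $Y_j$ is nonzero. So they also agree at $\alpha_{ry+t+j}$. They therefore agree at $r$ distinct points, and $f=g$. This proves (2).

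For all $p\ge r\ell$, the map $\phi_y$ is the reduction of one integer Vandermonde matrix. For the smaller primes, expand $\phi_y$ in a basis over $\mathbb F_p$, pad with zero rows, and combine the matrices by Chinese remaindering. Let $M_y$ stack these two integer matrices. Then (2) holds for $M_y$ modulo every prime.

**General frequencies.** The coordinates of the points of $Z$ generate a finitely generated Abelian group with cyclic torsion. Such a group has a homomorphism to some $\mathbb Z_N$ that is injective on these finitely many coordinates. Applying it can only create collisions under $M_y$, so we may assume $Z\subseteq\mathbb Z_N^r$.

Take a composition series $0=\Gamma_0<\dots<\Gamma_h=\mathbb Z_N$. The nonempty intersections of $Z$ with cosets of the groups $\Gamma_i^r$ form a tree. After a translation, the children of a node are distinct vectors of $(\Gamma_i/\Gamma_{i-1})^r\cong\mathbb F_p^r$. Order them by size, $n_1\ge n_2\ge\cdots$, and delete a child if $M_y\bmod p$ gives it the same image as an earlier child. The points of $Z$ that survive all deletions have distinct images.

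The first child is never deleted. So by (2), the expected number of deletions among the first $t$ children is at most $2\epsilon_0(t-1)$. Summation by parts bounds the expected number of points deleted at this node by $2\epsilon_0(n_2+n_3+\cdots)$. A child other than the first has at most half the size of its parent, so a point lies in at most $\log n$ such children. The total expected loss is at most $2\epsilon_0s|Z|$. □

**Lemma 5.** *Let $d,R\ge2$ be integers.*

1. *In time $d^{O(1)}$ one can construct a list $V\subset\mathbb Z^d$ such that $\Pr_{v\in V}[w^v\ne1]\ge1/4$ for every $w\ne1$ in $(\mathbb C^\times)^d$.*
2. *In time $(dR)^{O(1)}$ one can construct a list $V_R\subset\mathbb Z^d$ such that $\Pr_{v\in V_R}[w^v=1]\le1/R$ whenever the order of $w$ is infinite or at least $R^{27}$.*

*Proof.* (1) Apply Lemma 4 with $r=d$, $n=2$ and $\ell=144d$ to $Z=\{1,w\}$. Then $w^{M_y}\ne1$ for at least half of the $y$. Let $V$ list the sums of all subsets of the $O(\log d)$ rows of each $M_y$. If some row is nontrivial on $w$, so are at least half of these sums.

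(2) Apply Lemma 2 to the list of vectors $tv$, with $0\le t<5R$ and $v\in V$, taking $\gamma=1/16$ and $\epsilon=1/(5R)$. Let $V_R$ list the sums of the resulting words.

We may assume that $w$ has finite order $N\ge R^{27}\ge(5R)^8$. Indeed, if the order is infinite, map the group generated by the coordinates of $w$ into the roots of unity so that $w$ has large order. This can only increase the probability in question.

If $p^e$ exactly divides $N$, then (1) applied to $w^{N/p}$ shows that $p^e$ divides the order of $w^v$ with probability at least $1/4$. Hence $\mathbb E_v\log\operatorname{ord}(w^v)\ge\frac14\log N$. So the sublist $V'$ on which $\operatorname{ord}(w^v)\ge N^{1/8}\ge5R$ has density at least $1/8$.

Let $j$ be uniform modulo $N$. For $v\in V'$, orthogonality gives $\mathbb E_j|\mathbb E_tw^{jtv}|^2=1/(5R)$. By Markov's inequality, all but a $4/(5R)$ fraction of the $j$ satisfy $\mathbb E_{v\in V'}|\mathbb E_tw^{jtv}|^2\le1/4$. For these $j$ we have $|\mathbb E_{t,v}w^{jtv}|\le15/16$, and Lemma 2 applies. Therefore
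$$\Pr_{x\in V_R}[w^x=1]=\mathbb E_j\mathbb E_xw^{jx}\le\frac4{5R}+\frac1{5R}.\qquad\square$$

### 2.3 Majority Decoding

The following is the usual argument for decoding with lossless expanders.

**Observation 6.** *Let $h_1,\dots,h_\ell$ be maps on a set $X$, let $0<\epsilon\le1/16$, and suppose $\mathbb E_y|h_y(Z)|\ge(1-\epsilon)|Z|$ whenever $|Z|\le2n$. Let $e$ be a function from $X$ to an Abelian group, with support $Z$ of size at most $n$. Call $w\in X$ crowded if $h_y(w)\in h_y(Z\setminus\{w\})$ for at least an $8\epsilon$ fraction of the $y$.*

*Then at most $|Z|/2$ points are crowded. If $w$ is not crowded, the bucket sum $\sum_{z:\,h_y(z)=h_y(w)}e(z)$ equals $e(w)$ for more than half of the $y$.*

*Proof.* We may assume $Z\neq\emptyset$. Suppose $C$ consists of $\lfloor|Z|/2\rfloor+1\le|Z|$ crowded points. The number of points of $Z\cup C$ that share their image with another such point is at most $2(|Z\cup C|-|h_y(Z\cup C)|)$. Its mean is therefore at most $4\epsilon|Z|$. The mean is also at least $8\epsilon|C|$, a contradiction. The last assertion follows from $8\epsilon\le1/2$. □

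We also need an error-correcting code over the group $\mathbb C^\times$. It is a simple version of Spielman's recursion [28].

**Lemma 7.** *There is a constant $0<c_0\le1/2$ with the following property. For every power of two $\ell\ge8r\log2r$ one can construct $v_0,\dots,v_{\ell-1}\in\mathbb Z^r$ such that every $z\in(\mathbb C^\times)^r$ can be recovered from $(z^{v_y})_y$ in the presence of fewer than $c_0\ell/\log2r$ errors. Construction and recovery take time polynomial in $\ell$.*

*Proof.* The lossless expanders of [6] have degree polylogarithmic in their imbalance. Taking a large constant imbalance gives constants $\Delta$, $N_0$ and $0<c\le1/N_0$ as follows. For every power of two $N>N_0$ there are explicit maps $h_1,\dots,h_\Delta$ from $\{1,\dots,N\}$ to a set of size at most $N/(2\Delta)$, with $|\bigcup_ih_i(Z)|\ge\frac{15}{16}\Delta|Z|$ whenever $|Z|\le2cN$.

Pad $z$ with ones to a length that is a power of two less than $2r$. This is the first *level*. Given a level of length $N>N_0$, the next level lists the products over all buckets of all the $h_i$, padded to length $N/2$. Repeat the last level until the number $\nu$ of levels is a power of two, so that $\nu\le4\log2r$. Divide the $\ell$ positions equally among the levels, and within each level equally among its entries. Every position holds a monomial in $z$.

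Suppose that the fraction of errors is less than $c/(2\nu)$, and read each entry by majority. In each level, less than a $c$ fraction of the entries are misread. In particular the last level is correct.

Once a level is known, we know the bucket products of the error vector of the preceding level. By Observation 6, correcting every entry by its majority bucket product at least halves the number of errors. Repeating this recovers the preceding level. So $c_0=c/8$ suffices. □

## 3 Sampling functions with few Fourier coefficients

**Definition 8.** A set $P\subset\mathbb Z^d$ *resolves* a finite set $W\subset(\mathbb C^\times)^d$ if the vectors $(w^x)_{w\in W}$, for $x\in P$, span $\mathbb C^W$. A subset of a finite group is an *$m$-cover* if it maps onto every quotient of order at most $m$.

If $P$ resolves $W$, then a function with frequencies in $W$ is obtained from its values on $P$ by solving a linear system.

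### 3.1 Fixed Basis

We first construct a small family of sample sets, most of which resolve any given $W$.

**Theorem 9.** *Let $d\ge2$ and $A=2^b\ge2$. In time $(db)^{O(b)}$ one can construct a set $Y$ of seeds, and sets $P_y(a)\subset\mathbb Z^d$ of size $O(ab)$ for $y\in Y$ and $1\le a\le A$, with the following property. Every $W$ with $|W|\le a$ is resolved by $P_y(a)$ for all but a $1/A$ fraction of the seeds.*

*Proof.* We may increase $b$ to a power of two. Choose directions $v_1,\dots,v_s\in\mathbb Z^d$ independently, in rounds, using Lemma 5.

- In round $t=0,\dots,\log b$, choose $2^t$ directions from $V_{R_t}$, where $R_t=2^{5b/2^t}$.
- In a last round, choose $13b$ directions from $V$.

Thus $s\le15b$, and there are $(db)^{O(b)}$ choices in all.

Let $w$ be the ratio of two distinct points of $W$. If its order is at least $R_t^{27}$, then it is trivial on all directions of round $t$ with probability at most $A^{-5}$. Whatever its order, the same bound holds for the last round. By a union bound, with probability at least $1-1/(2A)$ both of the following hold:

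(a) the map $z\mapsto(z^{v_1},\dots,z^{v_s})$ is injective on $W$;

(b) for each $t\le\log b$, a ratio that is trivial on round $t$ has order less than $R_t^{27}$.

Assume this, and let $W'$ be the image of $W$. Put $B_1=A$, and put $B_i=R_t^{54}$ when $v_i$ belongs to the round after round $t$. There are at most $R_t^{54}$ roots of unity of order less than $R_t^{27}$. So, by (b), points of $W'$ that agree in the first $i-1$ coordinates take at most $B_i$ values in coordinate $i$. Each round contributes $O(b)$ to $\sum_i\log B_i$, whence $\prod_iB_i=(2b)^{O(b)}$.

Fix $w\in W'$. Multiply together the factors $X_i-\theta$, over all $i$ and all values $\theta\neq w_i$ taken in coordinate $i$ by points that agree with $w$ in the earlier coordinates. The product has degree less than $B_i$ in $X_i$, and it vanishes at all points of $W'$ except $w$. Hence the integer box $\prod_i[0,B_i)$ resolves $W'$. Choose a subset $U$ of this box whose vectors form a basis of $\mathbb C^{W'}$. Every translate of $U$ also gives a basis.

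Let $D=\prod_i[0,2sB_i)$. This box depends only on $b$ and has size $(2b)^{O(b)}$. Choose $x$ uniformly from $\prod_i[0,(2s-1)B_i)$, a box with at least $|D|/2$ points. Then $x+U\subseteq D$, and each point of $D$ lies in $x+U$ with probability at most $2a/|D|$. By Lemma 3, $D_y(a)$ resolves $W'$ except with probability $1/(2A)$.

Let a seed consist of the directions together with a seed of Lemma 3. Let $P_y(a)$ be the image of $D_y(a)$ under $x\mapsto\sum_ix_iv_i$. □

### 3.2 Unknown Basis

We first obtain a bound that is good when the dimension $d$ is small (Theorem 13). We then reduce the general case to it.

Let $d\ge2$ and let $m\ge2$ be a power of two. Put
$$k=\log2m,\qquad u=\lceil\sqrt k\,\rceil,\qquad K=2^u .$$
The letter $\Lambda$ stands for any quantity bounded by $(dk)^{O(u)}$. Apply Theorem 9 with $A=K^2$, so that $|Y|\le\Lambda$. Below, $n$ and $t$ are always powers of two.

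Let $J$ be a singleton $\{j\}$ or an initial interval $[j]=\{1,\dots,j\}$. Grouping the terms of a sparse function $g$ by the restriction $w$ of their frequency to $J$ gives $g=\sum_wg_w$. The $w$ with $g_w\neq0$ are the *$J$-classes* of $g$. For $p\in\mathbb Z^d$ supported on $J$,
$$g(p+x)=\sum_ww^p\,g_w(x). \tag{3}$$

Let $\pi_j$ set the coordinates after the $j$th to zero. Padding frequencies with ones shows that Theorem 9 applies to $\pi_jP_y(a)$ and subsets of $(\mathbb C^\times)^j$. With $\mathbf e_j$ the $j$th unit vector, define
$$
\begin{aligned}
B_y(a)&=\bigcup_{j\le d}\Bigl(\{0,\dots,2a-1\}\mathbf e_j\ \cup\ \pi_jP_y(\min(a,K^2))\Bigr),\\
H_y(n)&=P_y(K)\ \cup\bigcup_{t\le n/K}\bigl(B_y(2n/t)+H_y(t)\bigr),\qquad H(n)=\bigcup_yH_y(n),\\
E(n)&=H(2n)+\bigcup_yB_y(K^2),\\
S_y(n)&=E(n)\ \cup\bigcup_{t\le n/K}\bigl(B_y(2n/t)+S_y(t)\bigr).
\end{aligned}
$$
Each recursion keeps the same seed $y$ at all of its levels. Note that $H(2n)\subseteq E(n)\subseteq S_y(n)$.

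**Lemma 10.** *For $n\le2m$, no nonzero $n$-sparse function vanishes on $H(n)$.*

*Proof.* We show by induction that such a function $g$ vanishes on $H_y(n)$ for at most a $(1+\log_Kn)/K^2$ fraction of the seeds. This fraction is at most $(1+u)/4^u<1$.

If $g$ has at most $K$ terms, use $P_y(K)$. Otherwise, either some singleton $J$ has more than $K$ classes, or the first initial interval $J$ with more than $K$ classes has at most $K^2$. Let $a$ be the number of these classes, and let $t$ be the least power of two with $t\ge n/a$. Then $t\le n/K$ and $a<2n/t$, and some nonzero $g_w$ is $t$-sparse.

Except for a $1/K^2$ fraction of the seeds, $B_y(2n/t)$ contains a set supported on $J$ that resolves the classes. This follows from the Vandermonde determinant for a singleton, and from Theorem 9 for an interval. For such a seed, if $g$ vanishes on $H_y(n)$, then $g_w$ vanishes on $H_y(t)$ by (3). Apply the inductive hypothesis to $g_w$. □

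**Lemma 11.** *For $n\le m$, the set $\bigcup_yS_y(n)$ has size at most $n\Lambda$ and can be listed in time $n\Lambda$. A given $n$-sparse function can be evaluated on it in $n^{1.69}\Lambda$ operations.*

*Proof.* Unroll the recursions. There are $O(u)$ levels, each with $O(dk)$ choices, and there are only three unions over seeds. So the set is a union of $\Lambda$ sumsets, each with $O(u)$ summands. A summand is a segment whose length is a power of two, or a set of size at most $\Lambda$. The summand for a step from $n'$ to $t$ has size $O(un'/t)$. Hence the product of the sizes telescopes to at most $n\Lambda$. All coordinates have at most $\Lambda$ bits.

Write each segment as a sum of two-element sets. Dividing the summands greedily, we write each sumset as $X+X'$ with $|X|,|X'|\le\sqrt n\,\Lambda$. The values $\sum_zc_zz^xz^{x'}$ form the product of an $|X|\times n$ matrix and an $n\times|X'|$ matrix. This needs $\sqrt n\,\Lambda$ products of square matrices of order $\lceil\sqrt n\rceil$. Matrices of order $N$ can be multiplied in $O(N^{2.38})$ operations [10], which gives the bound. □

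**Lemma 12.** *Let $e$ be $2n$-sparse and known on $E(n)$, where $n\le m$. Each of the following takes $n\Lambda$ operations.*

1. *If $J$ is a singleton and $e$ has at most $K$ $J$-classes, we can list them.*
2. *If $J$ is an initial interval, and we are given at most $K^2$ candidates that include all $J$-classes of $e$, we can list the classes and compute each $e_w$ on $H(2n)$.*

*Proof.* (1) A polynomial $\sum_{i\le K}c_iX^i$ vanishes on all $\{j\}$-classes if and only if $\sum_ic_i\,e(x+i\mathbf e_j)$ is identically zero. This function is $2n$-sparse, so by Lemma 10 it suffices to impose the equation for $x\in H(2n)$. Find the monic solution of least degree and take its roots.

(2) Find a seed for which $\pi_jP_y(K^2)$ resolves the candidates, and solve (3) for each $x\in H(2n)$. By Lemma 10, the values obtained show which $e_w$ are nonzero. □

The next algorithm recovers small classes first and subtracts them, as in the decoding of generalized concatenated codes [3].

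**Theorem 13.** *The set $S(d,m)=\bigcup_yS_y(m)$ has size at most $m\Lambda$. Every $m$-sparse function on $\mathbb Z^d$ can be recovered deterministically from its values on this set in $m^{1.69}\Lambda$ operations.*

*Proof.* We describe a recursive algorithm. Its input is $n\le m$, a set $Y'\subseteq Y$ of density greater than $(\log_Kn)/K^2$, and the values of a function $g$ on $S_y(n)$ for all $y\in Y'$. Its output is always $n$-sparse, and it equals $g$ whenever $g$ is $n$-sparse. If a step fails, the output has too many terms, or the time bound $\tau(n)$ given below is exceeded, the call returns zero. The first call has $n=m$ and $Y'=Y$.

**Algorithm A.** Make one *pass* for each of
$$J=\{1\},\dots,\{d\},[2],\dots,[d],$$
in this order. A pass moves some of the functions $g_w$ from $g$ to the output. It leaves fewer than $K$ $J$-classes, and lists them. Since $g$ only loses terms, the lists for $[j-1]$ and $\{j\}$ provide at most $K^2$ candidates for the pass $[j]$.

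A pass keeps estimates $q_w$ of the $g_w$, initially zero. For $t=1,2,4,\dots$ with $t\le n/K$, put $a=2n/t$ and perform the following *stage*.

1. Tabulate $e=g-\sum_wq_w$, using Lemma 11.
2. Compute all $e_w(x)$ for $x\in S_y(t)$ and $y\in Y''$, as follows.
   - If $J=\{j\}$, let $Y''=Y'$. For each $x$, apply Fact 1 to the values $e(x+i\mathbf e_j)$, $0\le i<2a$.
   - If $J=[j]$ with $j\geq2$, list the classes of $e$ by Lemma 12. Let $Y''$ consist of the $y\in Y'$ for which $\pi_jP_y(\min(a,K^2))$ resolves them, and solve (3).
3. For each $w$ for which some computed value is nonzero, call Algorithm A on $g_w=e_w+q_w$, with parameters $t$ and $Y''$. If all frequencies of the answer restrict to $w$, make the answer the new $q_w$.

After the stages, list the classes of $e=g-\sum_wq_w$ by Lemma 12. For every $w$ *not* on this list, move $q_w$ from $g$ to the output.

After the last pass the remaining classes are single frequencies. Obtain their coefficients from Lemma 12(2), applied to the remaining $g$, and add these terms to the output.

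**Claim.** If $g$ is $n$-sparse, then after stage $t$ every $q_w$ is $t$-sparse, and $q_w=g_w$ whenever $g_w$ is $t$-sparse.

Assume this for the preceding stage, if there is one. Then no $q_w$ has more terms than $g_w$, so $e$ is $2n$-sparse. Every class of $e$ is a class of $g$ with more than $t/2$ terms, so $e$ has at most $a$ classes. Step 2 is therefore correct.

By Theorem 9, Step 2 discards at most a $1/K^2$ fraction of $Y$. Since $t\le n/K$, the set $Y''$ has the density required for the recursive calls. In particular it is nonempty.

Now suppose $g_w$ is $t$-sparse. If a call is made for $w$, it returns $g_w$, by induction on $n$. If no call is made, then the $2t$-sparse function $e_w$ vanishes on $H(2t)$, so $q_w=g_w$ already. This proves the Claim.

After the stages, $e$ is still $2n$-sparse, and every class of $e$ has more than $n/K$ terms in $g$. This also holds when $n<K$ and there are no stages. Thus $e$ has fewer than $K$ classes, Lemma 12 lists them, and $q_w=g_w$ for all other $w$. So each pass behaves as described, and the output is $g$.

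By Fact 1 and Lemmas 11 and 12, it suffices to allow time
$$\tau(n)=n^{1.69}\Lambda+2d\sum_{t\le n/K}\frac{2n}t\,\tau(t).$$
The recursion has depth at most $u$. Hence $\tau(n)\le n^{1.69}\Lambda\,(4dk)^{u+1}$, which has the required form. □

We now come to the first main result. Its proof joins different hashes of one frequency along the edges of a graph, an idea used for heavy hitters in [20].

**Theorem 14.** *For all $r\ge1$ and $m\ge2$ there is a set $S\subset\mathbb Z^r$ with*
$$|S|\le rm\,(\log2rm)^{O(\sqrt{\log m})}$$
*that can be constructed deterministically in $r^{O(1)}m^{1+o(1)}$ bit operations. Every $m$-sparse $f:\mathbb Z^r\to\mathbb C$ can be recovered deterministically from $f|_S$ in $O(r^{O(1)}m^{1.7})$ exact operations.*

*In particular, for every $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_r}$, the image of $S$ in $G$ is a sample set for all functions with at most $m$ nonzero Fourier coefficients.*

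*Proof.* Round $m$ up to a power of two. Apply Lemma 4 with $n=2m$ and $\ell=2^\lambda$, and put $\epsilon=4s^2r/\ell$ and $h_y(z)=z^{M_y}$. Choose $\ell=r(\log2rm)^{O(1)}$ large enough that Lemma 7 applies and
$$8\epsilon(\lambda+1)\le c_0/\log2r. \tag{4}$$

Identify the indices $y$ with the vertices of the cube $\{0,1\}^\lambda$. For each ordered pair $(y,y')$ of adjacent vertices, let $M_{yy'}$ stack $M_y$, $M_{y'}$ and the row $v_y$ of Lemma 7. It has $d=(\log2rm)^{O(1)}$ rows. Put
$$S=\bigcup_{(y,y')}M_{yy'}^T\,S(d,m).$$
This has the stated size. The factor $(\log2rm)^{O(\sqrt{\log m})}$ is $m^{o(1)}$ when $r\le m$ and $O(r)$ when $r>m$, which gives the construction time.

By (1) and Theorem 13, we can compute the terms of every function $f\circ M_{yy'}^T$.

**Algorithm B.** Keep an estimate $q$, initially zero, and write $e=f-q$. Repeat the following $\log m+1$ times.

1. By subtraction, compute the list $\mathcal L_{yy'}$ of terms of each $e\circ M_{yy'}^T$. Its frequencies have the form $(h_y(z),h_{y'}(z),z^{v_y})$.
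2. Form a candidate for each vertex $y_0$ and each first component that occurs in one of its lists. To do so, walk from $y_0$ to every vertex $y$, correcting bits from left to right. On each edge, find a term whose first component is the current value, and continue with its second component. At $y$, read the third component of a term whose first component is the current value. If a search fails, record the value 1. Decode the $\ell$ recorded values by Lemma 7.
3. For each distinct candidate $w$, use the lists to compute the $\ell$ bucket sums at $h_y(w)$ of the coefficients of $e$. If they have a majority value $c$, add $c\,w^x$ to $q$.

Suppose that $Z=\operatorname{spec}e$ has size at most $m$, and that $z\in Z$ is not crowded in the sense of Observation 6. Call $y$ *clean* if no other point of $Z$ has image $h_y(z)$. Less than an $8\epsilon$ fraction of the vertices are not clean. At a clean vertex, each list has exactly one term with first component $h_y(z)$, and this term comes from $z$.

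For independent uniform $y_0$ and $y$, each of the $\lambda+1$ positions of the walk is uniform. So for some $y_0$, less than an $8\epsilon(\lambda+1)$ fraction of the walks from $y_0$ meet a vertex that is not clean. This $y_0$ is itself clean. Started from $h_{y_0}(z)$, all the remaining walks record $z^{v_y}$. By (4) and Lemma 7, $z$ is a candidate.

By Observation 6, Step 3 removes every uncrowded frequency of $e$ and creates no uncrowded one. So each round at least halves the number of terms of $e$, and at the end $q=f$.

Algorithm B takes $m\,\ell^{O(1)}(\log m)^{O(1)}$ operations. The $\ell\lambda$ uses of Theorem 13 take $\ell\lambda m^{1.69}\Lambda$. Both are $O(r^{O(1)}m^{1.7})$. □

### 3.3 Unknown Subgroup

On an Abelian group, the Fourier support of $f$ lies in a subgroup $Q$ exactly when $f$ is constant on the cosets of $Q^\perp$, which has index $|Q|$. We therefore consider any finite group $G$, and a function $f:G\to\{0,1\}$ that is constant on the cosets of an unknown normal subgroup of index at most $m$, where $2\le m\le|G|$. Let $N_f$ be the largest normal subgroup on whose cosets $f$ is constant.

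An Abelian group is given by its invariant factors, and a general group by generating permutations. We write $\operatorname{poly}(G)$ for a fixed polynomial in the length of this description. For permutation groups, membership tests, normal closures and a composition series take time $\operatorname{poly}(G)$, and transversals can be listed in that time per element [26].

There are two ingredients: a small $m$-cover, and an algorithm that recovers $f$ from any $m$-cover.

**Theorem 15.** *Put $L=\lceil\log|G|\rceil+1$. An $m$-cover of $G$ of size at most*
$$m\,L^{O(1)}\,2^{O(\sqrt{\log m\,\log L})}$$
*can be constructed deterministically, in time $\operatorname{poly}(G)$ times this bound.*

*Proof.* Put $k=\lceil\log m\rceil$, $u=\lceil\sqrt{k\log L}\,\rceil$ and $K=2^u$. Take a composition series $1=G_0\lhd\dots\lhd G_\rho=G$, where $\rho\le L$.

For each $j$, list $L$ generators of $G_j$, their inverses, and $2L$ copies of the identity. On the left cosets of any subgroup of index $a'\le K^2$ in $G_j$, this list defines a lazy, symmetric, connected random walk. Its spectral gap is at least $(LK)^{-O(1)}$.

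Apply Lemma 2, with $\epsilon=1/(2K^2)$, to the action on functions of mean zero, and multiply out the words. We obtain a list $D\subset G_j$ of length $(LK)^{O(1)}$ in which every such coset has frequency at least $1/a'-\epsilon\ge1/(2a')$. The list does not depend on the subgroup.

Assign to each element of $D$ the standard basis vector of its coset. Choosing one element of $D$ uniformly from each coset verifies the hypothesis of Lemma 3, with $A=K^2$, for every $a$ with $a'\le a\le K^2$. So $D_y(a)$ meets every coset for all but a $1/(2K^2)$ fraction of the seeds. The lists have the same length for all $j$, so they share one set of seeds.

For a power of two $a\le2m$, let $C_y(j,a)\subseteq G_j$ be the union of

- this set $D_y(a)$, if $a\le K^2$, and
- a transversal of $G_{j-1}$ in $G_j$, if $[G_j:G_{j-1}]\le a$.

It has size $O(au)$. Let $T$ be the union, over all seeds $y$, of all products
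$$C_y(j_B,a_B)\cdots C_y(j_1,a_1)\qquad\text{with } B\le2k/u+1,\quad a_1\cdots a_B\le2^Bm .$$
Then $|T|\le m(LK)^{O(1)}L^{O(k/u+1)}$, as required.

Fix a quotient of order at most $m$, and let $\bar G_j$ be the image of $G_j$. Since $G_j/G_{j-1}$ is simple, $[\bar G_j:\bar G_{j-1}]$ is either 1 or $[G_j:G_{j-1}]$.

Cut the chain $(\bar G_j)$ into blocks. A step of index greater than $K$ is a block by itself. Cut each remaining run greedily into blocks of index in $(K,K^2]$, followed by at most one block of index at most $K$. At most $k/u$ blocks have index greater than $K$, so there are $B\le2k/u+1\le2u+1$ blocks in all.

Consider a block from $\bar G_i$ to $\bar G_j$, and let $a$ be its index rounded up to a power of two. The image of $C_y(j,a)$ meets every left coset of $\bar G_i$ in $\bar G_j$. For a single large step this holds for every seed. For the other blocks it fails for at most a $1/(2K^2)$ fraction of the seeds. As $B<2K^2$, one seed works for all blocks, and the corresponding product maps onto the quotient. □

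The halving step in the next proof follows Vishkin's deterministic samples for string matching [29].

**Theorem 16.** *Given an $m$-cover $T$ and query access to $f$, one can find generators of $N_f$, a transversal $R$ of $N_f$, and $f|_R$. The algorithm is deterministic, makes $(|T|+m)(\log2|G|)^{O(1)}$ queries, and takes time $(|T|+m)\operatorname{poly}(G)$.*

*Proof.* **Claim.** For $c,c'\in G$, with $O(|T|\log|G|)$ queries we can either certify that $g=c^{-1}c'$ lies in $N_f$, or find a function $\varphi(x)=f(axh)$ with $\varphi(c)\neq\varphi(c')$.

Compute at most $\log|G|$ conjugates $g'=h^{-1}gh$ that generate the normal closure of $g$. For each, compare $f(tg')$ with $f(t)$ for all $t\in T$. Both sides depend only on $t$ modulo $N_f$, and $T$ meets every coset of $N_f$. So if all comparisons give equality, then $f$ is invariant under the normal closure, and $g\in N_f$. If one fails, take $\varphi(x)=f(th^{-1}c^{-1}xh)$. This proves the Claim.

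**Algorithm C.** Start with $C=T$ and the normal subgroup $N=1$. Choose $c\in C$ and look for $c'\in C$ with $c^{-1}c'\notin N$. If there is none, stop. Otherwise apply the Claim, act as follows, and repeat.

- If $c^{-1}c'\in N_f$, replace $N$ by the normal closure of $N$ and $c^{-1}c'$.
- Otherwise split $C$ according to the value of $\varphi$. Keep the smaller part, and record $\varphi$ together with its value on that part.

Each iteration at least doubles $N$ or halves $C$, so there are $O(\log|G|)$ iterations. At the end $C$ is nonempty and lies in one coset $cN_f$.

The recorded functions are constant on the cosets of $N_f$, and $C$ consists of all elements of $T$ on which they take the recorded values. Since $T$ meets every coset, an element of $G$ has the recorded values if and only if it lies in $cN_f$. We can now test membership in $N_f$ with $O(\log|G|)$ queries.

**Algorithm D.** Go up a composition series, maintaining a transversal $R_j$ of $N_f\cap G_j$ in $G_j$, with $R_0=\{1\}$. Choose $g_j\in G_j\setminus G_{j-1}$, and test whether $t^{-1}g_j\in N_f$ for some $t\in R_{j-1}$.

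- If so, then by simplicity $G_j$ and $G_{j-1}$ have the same image modulo $N_f$. Put $R_j=R_{j-1}$ and record $t^{-1}g_j$.
- If not, then the factor $G_j/G_{j-1}$ survives in full. Let $R_j$ be the product of a transversal of $G_{j-1}$ in $G_j$ with $R_{j-1}$.

For an Abelian group given by invariant factors, use $G_j=\langle\mathbf e_1,\dots,\mathbf e_j\rangle$ instead. Find the least $i\ge1$ such that $i\mathbf e_j-t\in N_f$ for some $t\in R_{j-1}$. Record this element, and put $R_j=R_{j-1}+\{0,\dots,i-1\}\mathbf e_j$.

Step $j$ uses at most $|R_j|\le m$ membership tests. Let $R$ be the last transversal. The normal closure of the recorded elements lies in $N_f$, and the same step-by-step count shows that its index is at most $|R|$. So it equals $N_f$. Finally, query $f$ on $R$. □

The second main result follows.

**Theorem 17.** *Let $f:G\to\{0,1\}$ factor through an unknown quotient of order at most $m$, where $m$ is given. A deterministic algorithm finds $N_f$, a transversal $R$ of $N_f$, and $f|_R$, and so recovers $f$ exactly, within the following bounds.*

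1. *If $G$ is Abelian, it uses $m^{1+o(1)}(\log|G|)^{O(1)}$ queries and bit operations.*
2. *For any finite $G$ and any $0<\epsilon\le1$, it uses $m^{1+\epsilon}(\log2|G|)^{O(1/\epsilon)}$ queries, and $\operatorname{poly}(G)$ times as many bit operations.*

*Proof.* In an Abelian group, the indicator of a coset of index at most $m$ is nonzero and $m$-sparse. It must differ from the zero function on the set of Theorem 14, so that set is an $m$-cover. Since $r\le\log|G|$, Theorem 16 gives (1).

For (2), combine Theorems 15 and 16 with the inequality $C\sqrt{\log m\log L}\le\epsilon\log m+(C^2/\epsilon)\log L$. □

In case (1), $Q=N_f^\perp$ is the smallest subgroup containing the Fourier support. By [27, Theorem 11], $R$ is a uniform sample set of the minimal size $|Q|$ for the functions with Fourier support in $Q$. A fast Fourier transform on $G/N_f$ gives the coefficients of $f$. Thus Theorem 17 delivers all the outputs of [27, Theorem 17].

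## 4 Applications

### 4.1 Exact Learning

Theorem 14 is a deterministic exact learning algorithm for $m$-sparse functions whose training set depends only on $r$ and $m$. The following consequence of a classical bound shows that the training set is almost as small as possible, even for adaptive learners and Boolean targets.

**Theorem 18.** *Let $p$ be prime, $1\le s\le r$ and $m=p^s$. A deterministic algorithm that recovers every Boolean function on $\mathbb Z_p^r$ with Fourier support in some subspace of size $m$ makes at least $m(r-s+1)/2$ queries in the worst case.*

*Proof.* On the zero function, the queries must meet every affine subspace of codimension $s$. Otherwise the indicator of such a subspace gives the same answers. By Jamison's theorem [17], a set meeting all affine hyperplanes of $\mathbb F_p^n$ has at least $n(p-1)+1$ points. Apply this, with $n=r-s+1$, inside each of the $p^{s-1}$ cosets of a fixed subspace of codimension $s-1$. □

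For arbitrary $m\ge2$, take $s=1$ and a prime in $(m/2,m]$. It follows that any set with the property in Theorem 14 has at least $rm/4$ points.

### 4.2 Point Masses and Interpolation

Theorem 14 does not require the frequencies to be roots of unity. A sum of $m$ complex point masses on the $r$-dimensional torus can therefore be recovered from $(rm)^{1+o(1)}$ explicit, predetermined Fourier coefficients, with no separation assumption. For fixed $r$ the bound $O(m\log^{r-1}m)$ of [11] is smaller. Ours stays almost linear however $r$ grows.

No nonzero $2m$-sparse function vanishes on $S$, because it is the difference of two distinct $m$-sparse functions. So the Laurent monomials with exponents in $S$ interpolate arbitrary data at any $2m$ points of $(\mathbb C^\times)^r$. This gives an explicit universal interpolation space of the kind studied in [25].

**Open Problems.**

- Can the factor $(\log2rm)^{O(\sqrt{\log m})}$ in Theorem 14 be made polylogarithmic by a deterministic construction?
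- Can recovery in Theorem 14 be made almost linear in $m$? The only superlinear step is the evaluation in Lemma 11.
- Does Theorem 17 hold when $f$ is constant on the cosets of a subgroup of index $m$ that need not be normal?
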